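# Evaluation complexity of large sparse convex inequality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We count the evaluations needed to solve a convex program with $m$ Lipschitz nonlinear constraints, each depending on at most $s$ variables, where $s\ge2$ is fixed. The sparsity pattern is arbitrary. The linear objective and the linear constraints, which define a bounded polytope, are given explicitly and cost no evaluations. A sweep evaluates every nonlinear constraint, with one subgradient, at one point per constraint. Interior-point theory gives about $\sqrt m$ sweeps. We describe a method that reaches accuracy $\varepsilon$ in $O(m^{1/2-1/(2s-2)}\log^4(2m/\varepsilon))$ sweeps. For $s\ge3$ we prove that every method, even a randomized one, needs $m^{1/2-1/s-o(1)}$ sweeps for $\varepsilon=1/m$, on problems with piecewise linear constraint functions and a linear part of polynomial size. Thus two variables per constraint allow polylogarithmic complexity, three do not, and the optimal exponent is $1/2-\Theta(1/s)$. The arithmetic cost of the method is not estimated.

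**Keywords:** Convex programming, large-scale optimization, inequality constraints, interior-point methods, cutting planes, evaluation complexity, lower bounds.

## 1 Introduction

Consider the convex programming problem:

$$\text{Minimize}\quad f(x)\quad\text{subject to}\quad x\in X,\quad c_i(x)\le0,\quad 1\le i\le m. \tag{1}$$

The set $X$ collects the linear constraints. The functions $c_i$ are available only through their values and subgradients. Two assumptions are used throughout.

**Assumption 1.** The set $X\subset[-1,1]^n$ is a polytope, and $f$ is linear with $|f|\le1$ on $X$. Both are given explicitly. Problem (1) is feasible, with optimal value $f^*$.

**Assumption 2.** Each $c_i$ depends only on a known subvector $x_{[i]}\in R^s$, where $s\ge2$ is fixed. As a function on $R^s$, it is convex and Lipschitz with constant 1.

No constraint qualification is assumed. An *$\varepsilon$-solution* is a point $x\in X$ with $f(x)\le f^*+\varepsilon$ and $c_i(x)\le\varepsilon$ for all $i$.

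In one *sweep*, a method chooses $z_1,\dots,z_m\in R^s$ and receives $c_i(z_i)$ and one subgradient for every $i$. If the constraints have disjoint variables, this is an ordinary evaluation of the constraints and their Jacobian matrix. If each variable occurs in at most $\Delta$ of them, greedy coloring as in [5] realizes a sweep by $s\Delta$ ordinary evaluations.

Lukšan, Stuchlý and Vlček [12] proposed a primal interior-point method for constraints that depend on few variables. They proved global convergence and compared methods by their numbers of function and gradient evaluations. We ask, for convex problems, how large these numbers must be, and whether a small number of variables per constraint reduces them.

Path-following with the universal barrier [14] gives $\sqrt m$ sweeps up to logarithmic factors; see [6, Section 1.2]. Dong, Jiang, Lee, Padmanabhan and Ye [6] reduce the total number of individual evaluations to nearly $m$. Their evaluations are chosen adaptively, so this does not give few sweeps. The sparse algorithms in [7] and [9] reduce the arithmetic cost of interior-point methods. The lower bounds for parallel convex optimization in [13] and [4] use functions of many variables. We know of no earlier bound polynomially below $\sqrt m$ for arbitrary sparsity patterns, and of no polynomial lower bound for fixed $s$ that applies to all methods.

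Theorems 1 and 2 give the following exponents of $m$ for $\varepsilon=1/m$.

| $s$ | 2 | 3 | 4 | general |
|---|---|---|---|---|
| lower bound | 0 | 1/6 | 1/4 | $\frac12-\frac1s$ |
| upper bound | 0 | 1/4 | 1/3 | $\frac12-\frac1{2s-2}$ |

So the exponent $1/2$ can be improved for every fixed $s$, but by no amount independent of $s$. For $s\ge3$ the two exponents do not coincide, and the exact one remains open. The upper bound concerns evaluations only. In the lower bound, $m$ counts only the nonlinear constraints, and the linear part is polynomially larger.

The method keeps inner and outer approximations of each constraint, as in [6], and a primal-dual pair that is central for both. Around this pair, each constraint is learned to relative accuracy $\delta$ from about $\delta^{-(s-2)/2}$ evaluations, by a version of Dudley's construction [8]. About $\sqrt{m\delta}$ rounds of cuts then yield the next central pair. The cuts are chosen by a potential related to the Winnow algorithm [10] and to the entropic barrier [3]. The lower bound combines pointer chasing [15], polynomial designs [16] and secret sharing [17].

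Section 2 describes the method, and Section 3 its subroutines. Section 4 proves the upper bound and Section 5 the lower bound.

## 2 Description of the method

Let $0<\varepsilon<1$. We compute a $2\varepsilon$-solution. In Sections 2–4, constants depend only on $s$. We write $\Lambda=\log(2m/\varepsilon)$, and call a number *moderate* if its absolute value is at most $(2m/\varepsilon)^{O(1)}$.

Give every constraint its own copy of its variables and eliminate $x$:

$$K_i=\{u\in[-2,2]^s: c_i(u)\le\varepsilon\},\qquad F(z)=\min_{x\in X}\Big(f(x)+\frac3\varepsilon\sum_{i=1}^m\|z_i-x_{[i]}\|\Big). \tag{2}$$

The function $F$ is known, convex, and Lipschitz in each $z_i$ with constant $3/\varepsilon$. Suppose that all $z_i\in K_i$ and $F(z)\le f^*+\varepsilon$. Then the minimizer $x$ in (2) satisfies $\sum\|z_i-x_{[i]}\|\le\varepsilon$, so it is a $2\varepsilon$-solution.

The dual variables are affine functions $y_i$ on $R^s$. Put

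$$g(y)=\inf_z\Big(F(z)-\sum_i y_i(z_i)\Big),\qquad G(z,y)=F(z)-g(y)\ \ge\ \sum_i y_i(z_i). \tag{3}$$

The gap $G$ is convex and lower semicontinuous. If $y_i\ge0$ on $K_i$ for all $i$, then $g(y)\le f^*$.

The method keeps compact convex sets $B_i\subset I_i\subset K_i\subset O_i\subset[-2,2]^s$, where $B_i$ is a fixed ball of radius $\varepsilon/2$. The inner sets $I_i$ only grow and the outer sets $O_i$ only shrink. Let $I_i^*$ be the cone of affine functions that are nonnegative on $I_i$.

Set $C=25(s+5)$. A pair $(\bar z,\bar y)$ is *$\mu$-central* if $G(\bar z,\bar y)\le Cm\mu$ and, for every $i$, we have $\bar z_i\in I_i$, $\bar y_i\ge0$ on $O_i$, and

$$\mu|\phi(u)|\le\bar y_i(u)\,\phi(\bar z_i)\qquad\text{for all }u\in O_i,\ \phi\in I_i^*. \tag{4}$$

Centrality is preserved when $I_i$ grows or $O_i$ shrinks.

One *phase* of the method turns a $\mu$-central pair into a $\mu/4$-central pair. Both $\mu$ and $1/\mu$ will be moderate. Within a phase we divide $F$ and $\bar y$ by $\mu$, so that $\mu=1$.

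Let $Z_i$ be the closed convex hull of the triples

$$(u,\phi,\gamma),\qquad u\in O_i,\quad \phi\in I_i^*,\quad 0\le\gamma\le\sqrt{|\phi(u)|}.$$

For $p_i=(z_i,y_i,\gamma_i)\in Z_i$ define

$$w_i=\bar y_i(\bar z_i),\qquad \sigma_i=\bar y_i(z_i)+y_i(\bar z_i),\qquad \nu_i=\sigma_i+w_i.$$

We call $p\in Z_1\times\dots\times Z_m$ a *witness* if

$$\sum_i\gamma_i-G(z,y)\ge Cm/5. \tag{5}$$

**Lemma 1.** *(a) We have $\bar y_i\ge1$ on $O_i$, and $\bar y_i$ has moderate coefficients. There is $0<\kappa\le1$, with $1/\kappa$ moderate, such that $\phi(\bar z_i)\ge\kappa\|\nabla\phi\|$ for all $\phi\in I_i^*$. Hence $I_i$ contains the ball of radius $\kappa$ about $\bar z_i$.*

*(b) On $Z_i$ we have $\gamma_i\le\sigma_i/2$. The witnesses form a compact convex set. They have moderate coordinates and satisfy $\nu_i\ge1$ and $\sum\nu_i\le3Cm$.*

**Proof.** (a) Taking $\phi\equiv1$ in (4) gives $\bar y_i\ge1$ on $O_i$. So $w_i\ge1$, and $\sum w_i\le Cm$ by (3). Since $g(\bar y)$ is finite, $\|\nabla\bar y_i\|$ is at most the Lipschitz constant of $F$ in $z_i$. Thus the coefficients of $\bar y_i$ are moderate. If $\phi\in I_i^*$, some $u\in B_i$ has $\phi(u)\ge\varepsilon\|\nabla\phi\|/2$. Inserting this $u$ in (4) gives $\kappa$.

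(b) The inequality $\gamma_i\le\sigma_i/2$ is affine, and by (4) it holds at the generators of $Z_i$. For a witness, the definition of $g$ gives

$$\sum\sigma_i\le\big(F(z)-g(\bar y)\big)+\big(F(\bar z)-g(y)\big)\le G(z,y)+Cm\le\tfrac12\sum\sigma_i+Cm.$$

Thus $\sum\sigma_i\le2Cm$ and $\sum\nu_i\le3Cm$. By (a), $\sigma_i$ bounds all coordinates of $p_i$ up to a moderate factor. The set of witnesses is closed and convex by (5). □

**Lemma 2.** *If there is no witness, then a $1/4$-central pair exists. It can be determined without evaluations.*

**Proof.** For $g(\hat y)>-\infty$ and $p\in\prod Z_i$, let

$$\Phi(\hat z,\hat y;p)=G(\hat z,\hat y)+\sum_i\big(\gamma_i-\hat y_i(z_i)-y_i(\hat z_i)\big).$$

By (3) and convex duality, the infimum of $\Phi$ over $(\hat z,\hat y)$ equals $\sum\gamma_i-G(z,y)$. This is less than $Cm/5$.

The function $\Phi$ is convex in $(\hat z,\hat y)$ and affine in $p$. Moreover $\Phi(\bar z,\bar y;p)\le Cm-\frac12\sum\sigma_i$, so $\Phi(\bar z,\bar y;\cdot)$ has compact superlevel sets. Under these conditions the infimum and the supremum can be exchanged (the lopsided minimax theorem, [1, Chapter 6]). Hence some $(\hat z,\hat y)$ satisfies $\sup_p\Phi\le Cm/4$.

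Adding a constant to $\hat y_i$ does not change $\Phi$. We can therefore assume that the supremum over $Z_i$ of the $i$-th summand is zero for every $i$. Then $G(\hat z,\hat y)\le Cm/4$, and

$$\hat y_i(u)+t\phi(\hat z_i)\ge\sqrt{t|\phi(u)|}\qquad\text{for all }u\in O_i,\ \phi\in I_i^*,\ t\ge0.$$

It follows that $\hat y_i(u)\ge0$, $\phi(\hat z_i)\ge0$ and $|\phi(u)|\le4\hat y_i(u)\phi(\hat z_i)$. The second inequality gives $\hat z_i\in I_i$. Only known sets and functions occur in the construction. □

The task of a phase is therefore to remove all witnesses.

**Algorithm 1.**

**Data:** Accuracy $\varepsilon$, refinement parameter $\delta=m^{-1/(s-1)}$.

**Step 1:** *Initiation.* Determine the sets $B_i,I_i,O_i$ and a central pair as described in Section 3.

**Step 2:** *Termination.* If $Cm\mu\le\varepsilon$, return the minimizer $x$ in (2) for $z=\bar z$. Otherwise start a phase.

**Step 3:** *Refinement.* Apply Lemma 6 to every constraint.

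**Step 4:** *Choice of a witness.* If there is no witness, go to Step 6. Otherwise choose the witness $p$ that minimizes the potential (9).

**Step 5:** *Cuts.* Let $M=\{i:\gamma_i>y_i(z_i)+s+5\}$. For every $i\in M$, apply Lemma 5 and update the potential. Go to Step 4.

**Step 6:** *Barrier parameter update.* Replace $(\bar z,\bar y)$ by the pair from Lemma 2, undo the scaling, and divide $\mu$ by 4. Go to Step 2.

Within each step, different constraints are evaluated in the same sweeps.

## 3 Implementation details

We omit the index $i$ when only one constraint is involved. We use Grünbaum's inequality in the following form [11]: for a log-concave density, every halfspace whose boundary contains the centroid carries at least $1/e$ of the mass.

To start, evaluate $c$ at the centroid of $[-1,1]^s$. If the value exceeds $\varepsilon/2$, cut by the subgradient and repeat on the remaining polytope. The set $\{c\le\varepsilon/2\}\cap[-1,1]^s$ is never cut, and its volume is at least a constant times $\varepsilon^s$. So a point of this set is found in $O(\Lambda)$ evaluations. Let $B$ be the ball of radius $\varepsilon/2$ about that point, and put $I=B$ and $O=[-2,2]^s$.

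All further evaluations are made by the following procedure, called a *probe*.

**Lemma 3.** *Let $P\subset R^s$ be closed and convex. Let $0<\zeta\le1$, with $1/\zeta$ moderate. Using $O(\Lambda)$ evaluations, we can either add to $I$ a point within distance $\zeta$ of $P$, or achieve $O\cap P=\emptyset$.*

**Proof.** Let $P^+$ be the closed $\zeta$-neighborhood of $P$. While $O\cap P\ne\emptyset$, evaluate $c$ at the centroid of $O\cap P^+$. If the value is at most $\varepsilon$, replace $I$ by the convex hull of $I$ and this point, and stop. Otherwise intersect $O$ with the halfspace on which the linearization of $c$ is at most $\varepsilon$. This multiplies the volume of $O\cap P^+$ by at most $1-1/e$.

If $u\in O\cap P$, then $O\cap P^+$ contains the ball $u+t(B-u)$, where $t=\zeta/(4\sqrt s)$. This bounds the number of steps. □

The next lemma adapts the barycentric spanner construction of [2].

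**Lemma 4.** *Let $y$ be an affine function with moderate coefficients and $y\ge1$ on $O$. Using $O(\Lambda^2)$ evaluations, we can find $a\in I$ and $0<\xi\le s+1$ such that $\xi y(a)\le s+1$ and*

$$|\phi(u)|\le3\xi\,y(u)\,\phi(a)\qquad\text{for all }u\in O,\ \phi\in I^*. \tag{6}$$

**Proof.** We keep a basis $v_l=\xi_l(a_l,1)$, $0\le l\le s$, of $R^{s+1}$, with $a_l\in I$, $0<\xi_l\le1$ and $\xi_ly(a_l)\le1$. Initially the $a_l$ are the vertices of a regular simplex inscribed in $B$, and $\xi_l=1/\max_Oy$. The reciprocal of the determinant of this basis is moderate.

Write $(u,1)=\sum\alpha_l(u)v_l$. By Cramer's rule the affine functions $\alpha_l$ have moderate coefficients. Probe the $2(s+1)$ sets $\{\pm\alpha_l\ge3y\}$. Take $\zeta$ so small that a point $a'$ found by such a probe satisfies $|\alpha_l(a')|\ge3y(a')-1\ge2y(a')$.

If a point is found, replace $v_l$ by $(a',1)/y(a')$ and start again. This at least doubles the absolute value of the determinant, which is bounded by a constant. So there are $O(\Lambda)$ replacements.

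At the end, $|\alpha_l|\le3y$ on $O$. Hence $|\phi(u)|\le3y(u)\sum\xi_l\phi(a_l)$ for $\phi\in I^*$. Put $\xi=\sum\xi_l$ and $a=\sum\xi_la_l/\xi$. □

For Step 1, apply Lemma 4 with $y\equiv1$ to every constraint. Put $\bar z_i=a$, $\mu=2+9\sqrt s/\varepsilon$ and $\bar y_i\equiv3(s+1)\mu$. Then (4) holds. Since $F(\bar z)-\inf F\le m\mu$, we also have $G(\bar z,\bar y)\le(3s+4)m\mu\le Cm\mu$.

**Lemma 5.** *Let $p=(z,y,\gamma)$ have moderate coordinates and satisfy $\gamma>y(z)+s+5$. Using $O(\Lambda^2)$ evaluations, we can find an affine function $h$ with moderate coefficients such that $h(p)\ge1$ and $h\le0$ on the updated set $Z$.*

**Proof.** Probe $\{y\le-2\}$, taking $\zeta$ so small that a point $a$ found satisfies $y(a)\le-1$. If a point is found, take $h(u,\phi,\gamma')=-\phi(a)$.

Otherwise $y+3\ge1$ on $O$. Apply Lemma 4 to $y+3$ and take

$$h(u,\phi,\gamma')=\gamma'-\big(y(u)+3\big)-\tfrac34\xi\phi(a).$$

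By (6) and the arithmetic-geometric mean inequality, $h\le0$ at the generators of $Z$. Also $h(p)\ge\gamma-y(z)-3-\frac34(s+1)\ge1$. □

The gain over $\sqrt m$ comes from the following lemma. Its exponent corresponds to convex bodies of dimension $s-1$, because the direction along rays from $\bar z$ needs only constant accuracy.

**Lemma 6.** *Using $O(\delta^{-(s-2)/2}\Lambda^3)$ evaluations, we can achieve, for all $u\in O$ and $\phi\in I^*$,*

$$\phi(u)\ge-\lambda(u,\phi),\qquad \lambda(u,\phi)=\Big(\delta\big(\bar y(u)+w\big)+\frac1{100}\Big)\phi(\bar z). \tag{7}$$

**Proof.** (a) Fix a hyperplane $H\subset R^s$ that meets $O$. We first achieve

$$\phi(u)\ge-\delta\,\bar y(u)\,\phi(\bar z)\qquad\text{for all }u\in O\cap H,\ \phi\in I^*. \tag{8}$$

Regard affine functions on $R^s$ as linear forms on $R^{s+1}$, and let $\pi(u)=(u,1)/\bar y(u)$. The set $D=\pi(O\cap H)$ is convex and lies in an affine space $A$ of dimension $s-1$.

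Using the set $I$ at the start of the procedure, define the norm

$$\|v\|_*=\sup\{|\langle v,\phi\rangle|:\phi\in I^*,\ \phi(\bar z)\le1\}.$$

By (4), $\|v\|_*\le1$ on $D$. By John's theorem there is a Euclidean norm with $\|v\|_*\le|v|\le L\|v\|_*$, where $L=\sqrt{s+1}$. Thus $D$ lies in a Euclidean ball of radius $L$ in $A$.

Call $v\in A$ *certified* if $\langle v,\phi\rangle\ge-\frac\delta2\phi(\bar z)$ for all $\phi\in I^*$. A closed convex subset of $D$ is the image of a closed convex set $P\subset O\cap H$. Probe $P$ with $\zeta=\kappa\delta/2$. If a point is found, its nearest point $u\in P$ satisfies $\phi(u)\ge-\zeta\|\nabla\phi\|$ for all $\phi\in I^*$. By Lemma 1(a), $\pi(u)$ is certified. So one probe either finds a certified point in the given subset or removes that subset from $D$.

Let $\eta^2=\delta/2$. Take an $\eta$-net of the concentric sphere of radius $2L$ in $A$. It has $O(\delta^{-(s-2)/2})$ points. For each net point $b$, probe the intersections of $D$ with balls about $b$, bisecting on the squared radius. After $O(\Lambda)$ probes, either $D$ is empty and (8) holds, or we have a certified point $v_b$ with

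$$|b-v_b|^2\le|b-v|^2+\eta^2\qquad\text{for all }v\in D.$$

Let $v$ belong to the final set $D$, and let $\mathbf n$ be a unit vector parallel to $A$. Some point $v+t\mathbf n$ with $t\ge1$ lies on the sphere, within distance $\eta$ of a net point $b$. For $d=v_b-v$ we obtain

$$|d|^2\le2(b-v)\cdot d+\eta^2\le2t\,\mathbf n\cdot d+2\eta|d|+\eta^2.$$

Hence $\mathbf n\cdot d\ge-\eta^2/t\ge-\delta/2$. Since $\mathbf n$ is arbitrary, $v$ is within distance $\delta/2$ of the convex hull of the points $v_b$. Therefore $\langle v,\phi\rangle\ge-\delta\phi(\bar z)$, which is (8). The cost is $O(\delta^{-(s-2)/2}\Lambda^2)$ evaluations.

(b) Apply (a) to all hyperplanes that meet $O$ and on which one coordinate of $u-\bar z$ equals $\pm1.01^j\kappa/\sqrt s$, $j\ge0$. There are $O(\Lambda)$ of them.

Let $u\in O$. If $\|u-\bar z\|_\infty\le\kappa/\sqrt s$, then $u\in I$ and (7) is trivial. Otherwise, for some $0\le\beta\le1/100$, the point $(u+\beta\bar z)/(1+\beta)\in O$ lies on one of the hyperplanes. Then (8) gives

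$$\phi(u)+\beta\phi(\bar z)\ge-\delta\big(\bar y(u)+\beta w\big)\phi(\bar z),$$

which implies (7). □

It remains to define the potential. For a witness $p$, put

$$v_i(p)=(p_i,1)/\nu_i\in R^{2s+3},\qquad q_i(p)=(p_i,1,\nu_i)=\nu_i\,(v_i(p),1).$$

Note that $q_i$ is affine in $p$. At the end of Step 3, let $S_i$ be a cube of moderate size that contains the unit balls about all points $v_i(p)$. Scale Lebesgue measure so that this cube has measure one. The potential is

$$\Psi(p)=\sum_i\psi_i(q_i(p)),\qquad \psi_i(q)=\sup_\theta\Big(\theta\cdot q-\int_{S_i}e^{\theta\cdot(v,1)}\,dv\Big). \tag{9}$$

In Step 5, let $h_i$ be the function from Lemma 5. Let $\ell_i$ be the linear form with $\ell_i(p_i',1)=h_i(p_i')-h_i(p_i)$, and replace $S_i$ by $S_i\cap\{\ell_i\le0\}$.

This cut passes through $v_i(p)$. Every remaining witness $p'$ satisfies $\ell_i(v_i(p'))\le-1/(3Cm)$, and $\ell_i$ has moderate coefficients. Consequently, throughout the phase, $S_i$ contains a ball about $v_i(p')$ for every current witness $p'$, and the reciprocal of its radius is moderate.

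## 4 Global convergence

One execution of Steps 4 and 5 is called a *round*. We show that every round cuts constraints of large total weight $\nu_i$, and that the total weight available in a phase is limited.

**Lemma 7.** *In every round, $\sum_{i\in M}\nu_i\ge\sqrt{m/\delta}$.*

**Proof.** Let $(z,y,\gamma)$ be a convex combination of generators $(u_l,\phi_l,\gamma_l)$ of $Z_i$, with weights $t_l$. By Carathéodory's theorem, $2s+3$ generators suffice. By (7),

$$|\phi_{l'}(u_l)|\le\phi_{l'}(u_l)+2\lambda(u_l,\phi_{l'}).$$

Both terms on the right are affine in each argument. Therefore

$$\gamma\le\sum_l\sqrt{t_l^2|\phi_l(u_l)|}\le\Big((2s+3)\sum_{l,l'}t_lt_{l'}|\phi_{l'}(u_l)|\Big)^{1/2}\le\Big((2s+3)\big(y(z)+2\lambda(z,y)\big)\Big)^{1/2}.$$

Thus $\gamma-y(z)\le s+5+2\lambda(z,y)$. By continuity this holds on all of $Z_i$. Furthermore, $\lambda(z_i,y_i)\le\delta\nu_i^2+\nu_i/100$.

For the chosen witness, (3), (5) and Lemma 1(b) now give

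$$\frac{Cm}5\le\sum_i\big(\gamma_i-y_i(z_i)\big)\le(s+5)m+\frac{6Cm}{100}+2\delta\sum_{i\in M}\nu_i^2 .$$

Since $s+5=C/25$, we get $\sum_{i\in M}\nu_i^2\ge Cm/(20\delta)\ge m/\delta$. The claim follows from $\sum\nu_i^2\le(\sum\nu_i)^2$. □

**Lemma 8.** *A phase has $O(\sqrt{m\delta}\,\Lambda)$ rounds.*

**Proof.** (a) We use a standard property of exponential families (see, e.g., [3]). The centroid of the density $e^{\theta'\cdot v}$ on a convex body defines a diffeomorphism from the space of slopes $\theta'$ onto the interior of the body.

For every witness, $v_i(p)$ is interior to $S_i$. So $\psi_i$ is finite and differentiable near $q_i(p)$, and the supremum in (9) is attained at $\theta_i=\nabla\psi_i(q_i(p))$. The density $e^{\theta_i\cdot(v,1)}$ on $S_i$ has mass $\nu_i$ and centroid $v_i(p)$. In particular, $\Psi$ attains its minimum over the witnesses.

(b) Let $p$ be the witness chosen in a round, and let $p'$ be a witness that remains after it. Write $q_i=q_i(p)$ and $q_i'=q_i(p')$. By Grünbaum's inequality, the cut of $S_i$ for $i\in M$ removes mass at least $\nu_i/e$. Using the same $\theta_i$ in the updated function $\psi_i^+$, we obtain

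$$\psi_i^+(q_i')\ge\psi_i(q_i)+\theta_i\cdot(q_i'-q_i)+\nu_i/e,\qquad i\in M.$$

For $i\notin M$ the same holds without the last term.

The point $p'$ was already a witness before the round, and $p$ minimized $\Psi$ over that convex set. Hence $\sum\theta_i\cdot(q_i'-q_i)\ge0$. By Lemma 7, every round but the last raises the minimum of $\Psi$ by at least $\sqrt{m/\delta}/e$.

(c) Taking $\theta=0$ gives $\Psi\ge-m$. Let $b_i$ be the measure of the ball about $v_i(p)$ contained in $S_i$, so that $1/b_i$ is moderate. Jensen's inequality on this ball gives

$$\psi_i(q_i)\le\sup_t(\nu_it-b_ie^t)\le\nu_i\log(\nu_i/b_i).$$

Thus $\Psi=O(m\Lambda)$ at every witness. Together with (b) and $m\delta\ge1$, this proves the lemma. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon<1$. Algorithm 1, run with accuracy $\varepsilon/2$, returns an $\varepsilon$-solution of (1) after*

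$$O\Big(m^{\frac12-\frac1{2s-2}}\log^4\frac{2m}\varepsilon\Big)$$

*sweeps. The constant depends only on $s$.*

**Proof.** Consider a run with accuracy $\varepsilon$. At termination, $\bar z_i\in K_i$ and $F(\bar z)\le g(\bar y)+\varepsilon\le f^*+\varepsilon$. So the output is a $2\varepsilon$-solution.

Initiation takes $O(\Lambda^2)$ sweeps, and there are $O(\Lambda)$ phases. In each phase, Step 3 takes $O(\delta^{-(s-2)/2}\Lambda^3)$ sweeps. By Lemmas 5 and 8, the rounds take $O(\sqrt{m\delta}\,\Lambda^3)$ sweeps. For $\delta=m^{-1/(s-1)}$, both $\delta^{-(s-2)/2}$ and $\sqrt{m\delta}$ equal $m^{1/2-1/(2s-2)}$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. □

## 5 Worst-case problems

Let $s\ge3$. The notation of this section is independent of Sections 2–4.

We hide a chain of table look-ups in the constraints. The explicit polytope describes all conceivable runs of the chain. The main difficulty is to show that no convex combination of false runs satisfies the constraints.

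Fix an integer $h\ge1$ and a prime $q=2d+1$ with $d\ge3^{2h+9}$. Constants may depend on $s$, $h$ and $q$. Let $r$ be a sufficiently large power of $q$, and put $T=r^h$ and $k=3h$. Let $B$ be the least power of $q$, and $j$ the least integer, such that

$$B^{s-2}\ge Tr^3,\qquad \theta:=d^{\,j}\ge r^2B^2. \tag{10}$$

Then $\theta\le r^{2h+9}$, so $3^j\le r$. Hence $Q:=q^j$ satisfies $\theta\le Q\le r\theta$.

**Sharings.** We iterate Shamir's scheme [17]. A sharing of depth 0 of $\alpha\in\mathbb F_q$ is $\alpha$ itself. For a sharing of depth $l$, choose a polynomial $\varphi$ of degree at most $d$ with $\varphi(0)=\alpha$. Then concatenate sharings of depth $l-1$ of the $2d$ values $\varphi(b)$, $b\ne0$.

We use depth $j$. The sharings form a linear space, and the secret $\alpha$ is a linear function on it. We label the $(2d)^j$ *positions* of a sharing by distinct elements of $\mathbb F_Q$.

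**Lemma 9.** *(a) Sharings of different secrets differ in at least $\theta$ positions.*

*(b) For every set of fewer than $\theta$ positions, some sharing of $1$ vanishes on that set.*

**Proof.** Use induction on the depth $l$, with $d^l$ in place of $\theta$. Both claims are clear for $l=0$.

(a) The two polynomials differ at $d$ or more nonzero points. Apply the induction hypothesis to the corresponding parts.

(b) Fewer than $d$ of the parts contain $d^{l-1}$ or more positions of the set. Choose $\varphi$ with $\varphi(0)=1$ that vanishes at the points of these parts, and use zero sharings there. Apply the induction hypothesis to the other parts. □

**Addresses and lanes.** Let $U=\{0,\dots,B-1\}^{s-2}$ be the set of *keys*. Since $|U|\le Q^s$, we can assign to the keys distinct polynomials $P_u$ over $\mathbb F_Q$ of degree at most $s$ with $P_u(0)=0$.

An *address* is an element $(w,u)$ of $\Gamma=\mathbb F_Q\times U$. Its *column* at position $b$ is $w+P_u(b)$. Two distinct addresses have the same column at no more than $s$ positions. The position, the column and the key together determine the address.

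A *pointer* is a $k$-tuple of addresses. Identify the set $\Omega=\Gamma^k$ of pointers with $\mathbb F_q^N$, where $N=O(\log r)$. Assign to the pointers distinct polynomials $R_\omega$ over $\mathbb F_r$ of degree at most $D$, where $D\ge1$ is a constant.

For a time $0\le t<T$, let $t_0,\dots,t_{h-1}$ be its digits in base $r$, regarded as elements of $\mathbb F_r$. Let $t[l]$ be $t$ rounded down to a multiple of $r^{l+1}$. A sequence of pointers $\omega_0,\omega_1,\dots$ determines the *lanes*

$$\lambda_t=\big(R_{\omega_{t[l]}}(t_l)\big)_{0\le l<h}\in\mathbb F_r^h. \tag{11}$$

There are $T$ possible lanes, and $\lambda_t$ depends only on $\omega_0,\dots,\omega_t$.

**Tables and runs.** There is a hidden table for every time $t$, lane $\lambda$ and index $1\le e\le k$. At every address it has an *entry* consisting of $N$ sharings. All sharings are independent and uniformly distributed. The *value* of an entry is the vector of its secrets, which is a pointer.

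A *run* starts with $\omega_0=0$. At time $t$, for each $e$, it claims $N$ arbitrary sharings as the entry of table $(t,\lambda_t,e)$ at the $e$-th address of $\omega_t$. The next pointer $\omega_{t+1}$ is the sum of the $k$ claimed values. The *true run* is the run whose claims are all correct.

**Constraints.** There is one constraint for each choice of a table, a number $1\le n\le N$, a position, a column and a symbol $\alpha\in\mathbb F_q$. Each constraint has its own variables $(p,z,v)\in R\times R^{s-2}\times R$.

For such a constraint, a key $u$ determines an address, and hence one symbol of the $n$-th sharing of an entry. Put $\chi(u)=0$ if this symbol is $\alpha$, and $\chi(u)=1$ otherwise. Define

$$\ell_u(p,z,v)=\Big(\frac{\chi(u)}2-\|u\|^2\Big)p+2Bu^Tz-sB^2v,\qquad c=\frac1{4sB^2}\max_{u\in U}\ell_u .$$

The function $c$ is convex and Lipschitz with constant 1. As a subgradient, the oracle returns the gradient of the lexicographically first active piece. For $E(u)=(1,\,u/B,\,\|u\|^2/(sB^2))$ we have

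$$\ell_u(E(u'))=\chi(u)/2-\|u-u'\|^2. \tag{12}$$

The number of constraints is at most $kNqT^2Q^2$. By (10), this is at most

$$m_0=T^{2s/(s-2)}r^{19}. \tag{13}$$

For any $m\ge m_0$, we add zero functions on new variables to obtain exactly $m$ constraints.

Each run defines a point as follows. For every claimed symbol, the variables of the corresponding constraint are set to $E(u)$, where $u$ is the key of the address used. All other constraint variables are zero. By (12), the point of the true run is feasible.

The runs are the paths through a layered graph whose arcs claim one symbol each. A node stores:

- the current time, the indices $e$ and $n$, and the position;
- the pointers $\omega_t$ and $\omega_{t[l]}$, $0\le l<h$;
- the part of $\omega_{t+1}$ accumulated so far;
- the $j$ polynomials on the current branch of the sharing.

The last layer stores $\omega_T$. The graph has $r^{O(1)}$ nodes and arcs, and it does not depend on the tables.

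Let $X$ consist of the unit flows in this graph, together with the constraint variables, which are linear functions of the flow. Every point of $X$ is a convex combination of runs. Put $f=0$. Assumptions 1 and 2 hold.

Compare an arbitrary run, marked by primes, with the true run. A time $t$ with $\lambda_t'=\lambda_t$ is called

- a *clash* if $\omega_t'\ne\omega_t$;
- a *fork* if $\omega_t'=\omega_t$ and $\omega_{t+1}'\ne\omega_{t+1}$.

**Lemma 10.** *The number of clashes is at most $hrD^h$ times the number of forks.*

**Proof.** Consider an interval $J$ of $r^l$ times that starts at a multiple of $r^l$. The components $l,\dots,h-1$ of a lane are constant on $J$. Call $J$ *shared* if these components agree for the two runs. An interval that is not shared contains no clash.

Let $F(J)$ be the number of forks in $J$. Put $\iota(J)=1$ if the pointers differ at the start of $J$, and $\iota(J)=0$ otherwise. We show by induction on $l$ that a shared interval contains at most

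$$D^l\iota(J)+l\,rD^lF(J)$$

clashes. This is clear for $l=0$. For $l\ge1$, split $J$ into $r$ equal subintervals.

If $\iota(J)=1$, then by (11) at most $D$ subintervals are shared. The induction hypothesis gives the bound.

If $\iota(J)=0$ and $F(J)=0$, induction on $t$ shows that pointers and lanes agree throughout $J$. So there is no clash.

If $\iota(J)=0$ and $F(J)\ge1$, the number of clashes is at most

$$rD^{l-1}+(l-1)rD^{l-1}F(J)\le l\,rD^lF(J).$$

The whole time interval is shared and has $\iota=0$, which proves the lemma. □

**Lemma 11.** *In every $1/m$-solution, more than half of the flow ends at the true pointer $\omega_T$.*

**Proof.** Take every symbol claimed by the true run, with its key $u$. Consider the $q$ constraints with the same table, number $n$, position and column. Let $\mathcal L$ be the sum of the forms $\ell_u$ over all constraints obtained in this way. They are distinct, so $\mathcal L\le4sB^2$ at a $1/m$-solution.

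Evaluate $\mathcal L$ at an arbitrary run, using (12). A claimed symbol contributes only if its table and column agree with those of the true run at that position.

If the keys also agree, the contribution is $1/2$ for a wrong symbol and $0$ for a correct one. At a fork some claimed secret is wrong. By Lemma 9(a), each fork therefore contributes at least $\theta/2$.

If the keys differ, the contribution is at least $-sB^2$. This happens only at a clash, and for at most $skN$ symbols per clash.

If the run has $F$ forks, Lemma 10 and (10) give, for large $r$,

$$\mathcal L\ge\Big(\frac\theta2-s^2kNB^2\cdot hrD^h\Big)F\ge\frac\theta4F.$$

A run with $\omega_T'\ne\omega_T$ has a fork just before its first wrong pointer. So the total weight of such runs is at most $16sB^2/\theta\le16s/r^2<1/2$. □

**Lemma 12.** *A method that makes fewer than $T$ sweeps determines $\omega_T$ with probability at most $2/T$.*

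**Proof.** It suffices to consider deterministic methods that make exactly $T-1$ sweeps.

(a) The answer to one evaluation of a constraint is determined by the values of $\chi$ on at most $2^s$ keys, and these keys depend only on the point of evaluation. For $p=0$, the selected key does not depend on $\chi$ at all. For $p\ne0$, up to a term independent of $u$,

$$\ell_u=p\big(\chi(u)/2-\|u-\zeta\|^2\big),\qquad \zeta=Bz/p.$$

In each coordinate, a maximizing key must bring $(u_l-\zeta_l)^2$ within $1/2$ of its minimum if $p>0$, or of its maximum if $p<0$. This function has second difference 2 on the integers, so at most two values of $u_l$ qualify.

(b) We give the method additional information. For each key in (a), expose all $N$ symbols at the corresponding address and position. Once $\theta$ positions of an entry are exposed, *open* the entry by revealing it completely. After sweep $t$, also open the $k$ entries used by the true run at time $t-1$. This reveals $\omega_t$.

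The method now sees adaptively chosen symbols of independent uniform sharings. By Lemma 9(b), the values of the unopened entries are conditionally independent and uniform.

A sweep exposes at most $2^sNqQ^2$ address-position pairs in one table. The number of open entries in any table is therefore at most

$$1+\frac{2^sNqQ^2T}\theta\le1+2^sNq\,rQT\le\frac{|\Gamma|}r,$$

by (10).

(c) Let $A_t$ be the event that, after sweep $t$, all $k$ entries used by the true run at time $t$ are open. The event $A_0$ does not occur.

Condition on the information available before sweep $t$, and suppose that $A_{t-1}$ does not occur. Then $\omega_t$ is uniform on $\Gamma^k$. This information also determines which entries of the tables for time $t$ will be open after sweep $t$.

For a fixed lane, all $k$ addresses of $\omega_t$ are open with probability at most $r^{-k}$. Summing over the $T$ lanes shows that $A_t$ has conditional probability at most $Tr^{-k}=T^{-2}$.

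Thus, except with probability $1/T$, the event $A_{T-1}$ does not occur, and then $\omega_T$ is conditionally uniform. The probability of success is at most $1/T+1/|\Omega|\le2/T$. □

**Theorem 2.** *Let $s\ge3$ and $\eta>0$. For all sufficiently large $m$, there is a probability distribution on problems (1) satisfying Assumptions 1 and 2, with fixed subgradient oracles, that has the following properties.*

*(a) The objective is $f=0$. The polytope $X$ is the same for all the problems and is described by $m^{O(1)}$ variables and linear constraints, where the exponent depends on $s$ and $\eta$.*

*(b) The functions $c_i$ are piecewise linear and have disjoint sets of variables.*

*(c) Every method, deterministic or randomized, that makes at most $m^{1/2-1/s-\eta}$ sweeps finds a $1/m$-solution with probability $o(1)$.*

**Proof.** Choose $h$ so large that

$$\Big(\frac{2s}{s-2}+\frac{19}h\Big)^{-1}>\frac12-\frac1s-\eta .$$

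Given $m$, let $r$ be the largest power of $q$ for which $m_0\le m$ in (13). Then $m$ is within a constant factor of $T^{2s/(s-2)+19/h}$, so $T>m^{1/2-1/s-\eta}$ for large $m$.

Properties (a) and (b) hold by construction. By Lemma 11, a $1/m$-solution determines $\omega_T$. Lemma 12 gives (c). □

**Remark 1.** The constraints in Theorem 2 have disjoint variables, so the theorem counts ordinary function and gradient evaluations. The equations defining $X$ can be split into equations in three variables by introducing partial sums. For $s=3$, every constraint then involves at most three variables, and the number of evaluations required is still a positive power of the total size of the problem. We do not know whether the exponent $1/2-1/s$ remains valid when the linear constraints are included in $m$.
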